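# Sophisticated imitation in zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two infinite populations play a finite zero-sum game and revise their strategies by the sequential proportional observation rule. In at least one population the sample size exceeds one. In continuous time all interior orbits converge to a Nash equilibrium, provided that finitely many explicit determinants of the payoff matrix are nonzero. Without this proviso cycles can persist. In discrete time, for almost every game and a sufficiently small revision probability $\gamma$, all interior orbits end within $O(\sqrt\gamma)$ of the equilibrium. To leading order, almost all of them fluctuate with the second moments of finite populations of independent equilibrium players. For given rules, the sizes of these populations depend on the game only through its value.

**Key words:** Imitation – Zero-sum game – Adjusted replicator dynamics – Invariant variety – Discretization

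**JEL-classification:** C72, C73

## 1 Introduction

Mixed equilibria are hard to learn by imitation, even in zero-sum games. Proportional imitation of one other individual generates the replicator dynamics (Schlag, 1998). Around an interior equilibrium of a zero-sum game this dynamics is Hamiltonian (Hofbauer, 1996), and with three strategies it can be chaotic (Sato et al., 2002). Its discrete relative, the multiplicative weights rule, drifts to the boundary (Bailey and Piliouras, 2018). Standard convergent procedures, such as fictitious play (Robinson, 1951) and optimistic weights (Daskalakis and Panageas, 2019), use memory and the payoffs of all strategies.

Hofbauer and Schlag (2000) discovered that a second observation makes a large difference in cyclic $2\times2$ games. Under the sequential proportional observation rule with sample size $n\ge2$ (SPOR$_n$), the equilibrium is globally stable in continuous time. In discrete time, with a small revision probability $\gamma$, there is a stable cycle at a distance of order $\sqrt\gamma$. The limit $n\to\infty$ is the adjusted replicator dynamics of Maynard Smith (1982).

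Their arguments, which build on Hofbauer and Sigmund (1988) and Hofbauer and Iooss (1984), are planar. Related results have a similar restriction. Bowling and Veloso (2002) prove convergence of their "win or learn fast" rule in $2\times2$ games. Beggs (2005) studies a reinforcement model tied to the adjusted dynamics. He obtains convergence of average payoffs in all constant-sum games, but convergence of strategies only when the equilibrium is pure or the game is $2\times2$.

There is a reason to doubt that larger games behave as well. The additional observations of SPOR$_n$ only change the speed of a population, and this speed depends on a single number, the average payoff. An equilibrium in which each player mixes $d+1$ strategies has $d$ independent modes of oscillation. Can one number damp all of them? If so, how is the oscillation that remains in discrete time divided among them?

We answer the first question in Theorem 1. If every square submatrix of the payoff matrix is nonsingular when bordered with ones, then all interior orbits converge to equilibrium in continuous time. It suffices that one population samples twice. To our knowledge this is also new for Maynard Smith's dynamics. Some condition on the payoffs is needed: we give a $5\times5$ game with a unique equilibrium in which cycles survive for a whole interval of relative speeds. On the other hand, for almost every zero-sum game, global convergence extends to all bimatrix games sufficiently close to it.

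Theorem 2 answers the second question for almost every zero-sum game and all sufficiently small $\gamma$. Every interior orbit ends within $O(\sqrt\gamma)$ of the equilibrium, however close to the boundary it starts. Along almost every orbit, each of the $d$ modes eventually carries the same amount of relative entropy, to leading order. Consequently the second moments of long run play are approximately multinomial. Population $k$, although infinite and deterministic, fluctuates like $N_k$ individuals who independently use the equilibrium strategy. We compute $N_k$ explicitly.

The intuition is as follows. A population that slows down when it does well dissipates relative entropy whenever its payoff differs from the value. Convergence can therefore fail only along replicator orbits with constant payoff. Excluding these resembles Saari's problem in celestial mechanics. As in Moeckel (2005), we pass to a complex algebraic variety and study it at infinity. In discrete time, each step pushes a mode outwards at a rate proportional to its squared frequency. Its damping is proportional to the same quantity, so the frequency cancels.

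Section 2 recalls the imitation rule and Section 3 states the conditions on the game. Continuous time is treated in Section 4 and discrete time in Section 5. Section 6 deals with games that are nearly zero-sum, and Section 7 concludes. The algebraic argument is in the appendix.

## 2 Sampling and imitating

We use the model of Hofbauer and Schlag (2000). There is one infinite population for each player of a finite two person game. The state $z=(p,q)$ lists the shares of the pure strategies, and it is *interior* if all shares are positive. The payoffs $\pi^k$ of player $k$ lie in a bounded open interval $(\alpha^k,\omega^k)$.

After each round of random matching, a member of population $k$ may revise with probability $\gamma_k$. Under SPOR$_{n_k}$ (Schlag, 1999) she inspects $n_k$ random members of her population in turn. On seeing the payoff $x$, she replaces the strategy she currently holds by the observed one with probability $(x-\alpha^k)/(\omega^k-\alpha^k)$. By equation (4) of Hofbauer and Schlag (2000), the next state is

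$$
\begin{aligned}
p_i'&=p_i+\gamma_1\,\Phi^1(\pi^1(p,q))\,[\pi^1(i,q)-\pi^1(p,q)]\,p_i,\\
q_j'&=q_j+\gamma_2\,\Phi^2(\pi^2(p,q))\,[\pi^2(p,j)-\pi^2(p,q)]\,q_j,
\end{aligned}\tag{1}
$$

where

$$
\Phi^k(x)=\frac1{\omega^k-\alpha^k}\sum_{l=0}^{n_k-1}\Big(\frac{\omega^k-x}{\omega^k-\alpha^k}\Big)^l. \tag{2}
$$

For $n_k=\infty$ this is Maynard Smith's multiplier $1/(x-\alpha^k)$. We need only the following property, which is assumed throughout.

**(M)** The functions $\Phi^k$ are smooth, positive and nonincreasing on $(\alpha^k,\omega^k)$. At least one of them has a negative derivative everywhere.

For (2), this holds whenever $\max(n_1,n_2)\ge2$.

Fix $c_1,c_2>0$ and let $\gamma_k=\gamma c_k$. Then (1) has the form $z'=z+\gamma f(z)$, and its continuous time limit is

$$\dot z=f(z).\tag{3}$$

A state is a rest point if, in each population, all strategies in use earn the same payoff.

## 3 Zero-sum games and regularity

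Let $\pi^1(p,q)=p\cdot Aq=-\pi^2(p,q)$, and let $v$ be the value. Constant-sum games are included by shifting the payoffs and the payoff interval of player 2.

There is an equilibrium $E=(\hat p,\hat q)$ whose supports $I,J$ contain all pure best replies to it. If the equilibrium is unique, then $|I|=|J|$ (Bohnenblust et al., 1950). Fix such an $E$. We write $s$ for the vector of shares of the strategies outside $I$ and $J$, and $|s|$ for their sum.

Let $A_0$ have entries $A_{ij}-v$, and put

$$u=p\cdot A_0q,\qquad a(u)=c_1\Phi^1(v+u),\qquad b(u)=c_2\Phi^2(-v-u).$$

Then (3) becomes

$$
\dot p_i=a(u)\,p_i[(A_0q)_i-u],\qquad \dot q_j=b(u)\,q_j[u-(A_0^Tp)_j].\tag{4}
$$

We set

$$a_0=a(0),\quad b_0=b(0),\quad \delta_1=-\frac{a'(0)}{a_0},\quad\delta_2=\frac{b'(0)}{b_0},\quad\delta=\delta_1+\delta_2>0.$$

Call $A$ **regular** if

$$\det\begin{pmatrix}A'&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}\ne0\quad\text{for every square submatrix }A'\text{ of }A.\tag{5}$$

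For a $2\times2$ game this says that $A_{11}-A_{12}-A_{21}+A_{22}\neq0$.

Suppose $A$ is regular and has a unique equilibrium, with $|I|=|J|=d+1$. The matrix

$$M=\big(\sqrt{\hat p_i\hat q_j}\,(A_{ij}-v)\big)_{i\in I,\,j\in J}$$

has left and right null vectors $\sqrt{\hat p}$ and $\sqrt{\hat q}$, and by (5) it has rank $d$. Let $\sigma_1,\dots,\sigma_d$ be its positive singular values. Call $A$ **generic** if

- (G1) $A$ is regular;
- (G2) $E$ is the only rest point with payoff $v$, and hence the only equilibrium;
- (G3) $\sum_l m_l\sigma_l\ne0$ for all integers $m_l$ with $0<\sum_l|m_l|\le4$.

These conditions do not involve the behavioral rules. Every cyclic zero-sum $2\times2$ game satisfies them.

**Lemma 1** *For any numbers of strategies, Lebesgue almost every matrix is generic.*

*Proof.* The determinant in (5) is a polynomial that is nonzero when $A'$ is an identity matrix. So (G1) holds almost everywhere.

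Under (G1), the equations $A'y=v(A')\mathbf 1$ and $\sum y_j=1$ determine a vector $y$ and a number $v(A')$. The transposed equations determine a vector for player 1. The rational function $v(A')$ depends on each entry of $A'$ and on no other entry of $A$. Hence, for almost every $A$, different submatrices give different numbers.

By Shapley and Snow (1950), every pair of extreme optimal strategies of a matrix game arises in this way from a square submatrix whose number is the value of that game. A rest point with payoff $v$ is an equilibrium of the subgame on its supports, and this subgame has value $v$. Only one submatrix has the number $v$. Thus all extreme equilibria of all such subgames coincide, which gives (G2).

Finally, the $(d+1)^2$ entries on $I\times J$ are smooth functions of $2d+1+d^2$ parameters: $\hat p$, $\hat q$, $v$, and the $d\times d$ matrix representing $M$ on the orthogonal complements of its null vectors. The parameters violating (G3) form a null set, and so does their image. $\square$

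## 4 Convergence in continuous time

Consider the weighted relative entropy

$$H(p,q)=\frac1{a_0}\sum_{i\in I}\hat p_i\log\frac{\hat p_i}{p_i}+\frac1{b_0}\sum_{j\in J}\hat q_j\log\frac{\hat q_j}{q_j}.$$

It is continuous as a map into $[0,\infty]$ and vanishes only at $E$. Functions of this kind are standard here (Hofbauer and Sigmund, 1988; Hofbauer, 1996; Beggs, 2005), and we claim no novelty for the following calculation. Where $H$ is finite, (4) gives $\dot H=-h$, with

$$
h=u\Big[\frac{b(u)}{b_0}-\frac{a(u)}{a_0}\Big]+\frac{a(u)}{a_0}\,\hat p\cdot A_0q-\frac{b(u)}{b_0}\,p\cdot A_0\hat q .\tag{6}
$$

The function $h$ is smooth on the whole state space. By (M), its first term is positive unless $u=0$. By the choice of $E$, the other two terms together are at least a positive constant times $|s|$. Therefore

$$h\ge c|s|\ \text{ for some }c>0,\qquad\text{and}\qquad h=0\ \Rightarrow\ u=0.\tag{7}$$

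The difficulty is that $\{u=0\}$ is a hypersurface, which in large games has room for many orbits. The next result is proved in the appendix.

**Proposition 1** *Let $A$ be regular. Consider a solution of (4) along which $u=0$ and each share is either identically zero or bounded away from zero for $t\ge0$. Then the solution is a rest point.*

**Theorem 1** *If $A$ is regular and (M) holds, then every interior orbit of (3) converges to a Nash equilibrium.*

*Proof.* Along an interior orbit $H$ is nonincreasing and $\int_0^\infty h\,dt<\infty$. Since $h$ is uniformly continuous in time, it vanishes on the $\omega$-limit set. On this invariant set, (7) gives $u=0$ and $s=0$. The bound on $H$ keeps all other shares away from zero.

By Proposition 1, any limit point $z^*=(p^*,q^*)$ is therefore a rest point with supports $I,J$ and $u=0$. Thus $(A_0q^*)_i=0$ on $I$ and $(A_0^Tp^*)_j=0$ on $J$.

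Define $H^*$ like $H$, with $z^*$ in place of $E$. The calculation (6) now gives $\dot H^*\le C|s|$, and $|s|$ is integrable by (7). So $H^*$ converges along the orbit. Its limit is zero because $z^*$ is a limit point, and hence the orbit converges to $z^*$. If some strategy earned more than the population average at $z^*$, its share would grow exponentially for ever. So $z^*$ is a Nash equilibrium. $\square$

### 4.1 Two games in which cycles survive

Regularity cannot simply be omitted. In the standard Rock–Scissors–Paper game with $a_0=b_0$, the set $p=q$ is invariant and $u=0$ on it. There (4) is the one-population replicator dynamics, whose interior orbits are closed (see Akin and Losert, 1984).

One might expect such examples to need an exact relation between the two speeds. This is not so. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 2** *Let both players choose from $\mathbb Z_5$. Let $A_{ij}=1$ if $i=j$, $A_{ij}=-1$ if $i=j+1$, and $A_{ij}=0$ otherwise. The uniform state is the unique equilibrium. Whenever $\varphi^2<b_0/a_0<3$, the dynamics (3) has a nonconstant interior periodic orbit.*

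*Proof.* The value is zero. Optimality of $q$ means $q_i\le q_{i-1}$ for all $i$, so $q$ is uniform. The argument for $p$ is the same.

Let $\Lambda$ be the set of positive vectors $(x_i)_{i\in\mathbb Z_5}$ with $x_{i-1}x_{i+1}=1+x_i$. These are the five-cycles of Lyness (1942). They form the smooth surface

$$(x_3,x_4,x_5)=\Big(\frac{1+x_2}{x_1},\ \frac{1+x_1+x_2}{x_1x_2},\ \frac{1+x_1}{x_2}\Big),\qquad x_1,x_2>0.$$

Consider the Volterra lattice $\dot x_i=(1+x_i)(x_{i-1}-x_{i+1})$. The derivative of $x_{-1}x_1-x_0$ is

$$x_{-2}x_1(1+x_{-1})-x_{-1}x_2(1+x_1)-x_{-1}+x_1 .$$

This vanishes on $\Lambda$, by two applications of $x_{-2}x_1=1+x_2$ and $x_{-1}x_2=1+x_{-2}$. By cyclic symmetry the vector field is tangent to $\Lambda$.

The function $r=5+\sum x_i$ is conserved and unbounded on $\Lambda$. Its level sets are compact because $x_ix_{i+2}>1$. The only rest point is $x_i\equiv\varphi$, where $r=5\varphi^2$. By the Poincaré–Bendixson theorem, each level $r>5\varphi^2$ contains a periodic orbit.

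Along such an orbit put $Q_i=1+x_i$ and $P_i=r-1-Q_{i-1}-Q_i>0$. Differentiation gives

$$\dot Q_i=Q_i(P_{i+1}-P_i),\qquad \dot P_i=P_i(Q_i-Q_{i-1})+F_{i-1}-F_i,$$

where $F_i=(1+x_i)(1+x_{i+2}+x_{i-2})$. On $\Lambda$ we have $F_i=r-2$ for all $i$. Hence $p=P/(3r-5)$ and $q=Q/r$ are probability vectors with

$$\dot p_i=r\,p_i(Aq)_i,\qquad\dot q_j=-(3r-5)\,q_j(A^Tp)_j .$$

Summing the first equation shows that $u=0$. After a linear change of time we obtain a solution of (4) if $b_0/a_0=3-5/r$. This ratio ranges over $(3-\varphi^{-2},3)=(\varphi^2,3)$. $\square$

## 5 Fluctuations in discrete time

From now on $A$ is generic. We first show that all interior orbits end near $E$. We then show that each mode either stays very small or settles at a common amplitude, and that the first alternative is exceptional. Constants may depend on the game, the rules and $c_1,c_2$, but not on $\gamma$ or on the orbit.

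### 5.1 Behavior away from the equilibrium

An *$\varepsilon$-perturbation* is either (3), or (1) with $\gamma\le\varepsilon$, for a bimatrix game whose payoffs are within $\varepsilon$ of $(A,-A)$. The following proof uses $H$ as an average Lyapunov function, as in the theory of permanence (compare Garay and Hofbauer, 2003).

**Proposition 3** *For every neighborhood $U$ of $E$ there is $\varepsilon>0$ such that, under any $\varepsilon$-perturbation, every interior orbit eventually stays in $U$.*

*Proof.* We first claim that $h$ does not vanish identically on the forward orbit under (4) of any state $z\ne E$, including boundary states.

Suppose it does, and let $\Omega$ be the closure of that orbit. Then $h=0$ on $\Omega$, and $H$ has a constant value in $(0,\infty]$ there. So $E\notin\Omega$. Choose a point of $\Omega$ with the fewest positive shares. Along its forward orbit these shares stay bounded away from zero, since otherwise $\Omega$ would contain a point with fewer. By (7) and Proposition 1, it is a rest point with payoff $v$. This contradicts (G2).

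Choose $\eta>0$ with $\{H\le2\eta\}\subset U$. The set $\{H\ge\eta\}$ is compact. By the claim there are $T,c>0$ such that $\int_0^Th\,dt\ge2c$ along every solution of (4) starting in this set.

Now consider an $\varepsilon$-perturbation, counting a discrete round as $\gamma$ units of time. The per capita growth rates are bounded and within $O(\varepsilon)$ of those in (4). By Gronwall's inequality, orbits stay within $O(\varepsilon)$ of the solutions of (4) for times $t\le T+1$. Since $\log(1+x)=x+O(x^2)$, the change of $H$ over such a time is

$$-\int_0^t h\,dt'+O(\varepsilon).$$

The integral is taken along the solution of (4), and the error is uniform over all interior starting points.

Cut time into blocks of length $T$, rounded up to whole rounds. For small $\varepsilon$, a block starting in $\{H\ge\eta\}$ lowers $H$ by at least $c$. Within any block, $H$ rises by at most $O(\varepsilon)$. So eventually $H\le\eta+O(\varepsilon)\le2\eta$. $\square$

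### 5.2 Behavior near the equilibrium

Put $\lambda_l=\sqrt{a_0b_0}\,\sigma_l$.

**Lemma 2** *There are smooth coordinates $(w,s)$ centered at $E$, with $w\in\mathbb C^d$, and real numbers $\beta_{lm}$ such that under (4)*

$$\dot w_l=w_l\Big(\mathrm i\lambda_l-\frac\delta8\lambda_l^2|w_l|^2+\mathrm i\sum_m\beta_{lm}|w_m|^2\Big)+O(|w|^4+|s|).\tag{8}$$

*Moreover, $H=\frac12|w|^2+O(|w|^3+|s|)$.*

Thus, to this order, each mode is damped only by its own amplitude.

*Proof.* We first work on the face $s=0$. Put

$$x_i=\frac{p_i-\hat p_i}{\sqrt{a_0\hat p_i}},\qquad y_j=\frac{q_j-\hat q_j}{\sqrt{b_0\hat q_j}}.\tag{9}$$

Then $x\perp\sqrt{\hat p}$ and $y\perp\sqrt{\hat q}$. Let $x_l,y_l$ be the components of $x,y$ along the left and right singular vectors of $M$. In these coordinates

$$u=\sum_l\lambda_lx_ly_l,$$

the quadratic part of $H$ is $\frac12\sum(x_l^2+y_l^2)$, and the linearization of (4) is $\dot x_l=\lambda_ly_l$, $\dot y_l=-\lambda_lx_l$. Start with $w_l=y_l+\mathrm ix_l$.

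Let $f_0$ be the field (4) with the speeds frozen at $a_0,b_0$. It is Hamiltonian (Hofbauer, 1996). Indeed, label the strategies in $I$ and $J$ by $0,\dots,d$, and put $\xi_i=\log(p_i/p_0)$ and $\eta_j=\log(q_j/q_0)$. Then

$$\dot\xi=a_0b_0\tilde A\,\nabla_\eta H,\qquad\dot\eta=-a_0b_0\tilde A^T\nabla_\xi H,$$

where $\tilde A_{ij}=A_{ij}-A_{0j}-A_{i0}+A_{00}$ is invertible by (5).

By (G3) the frequencies have no resonance of order at most four. Birkhoff's normal form theorem (Arnold, 1989, Appendix 7) therefore gives a change of the coordinates $w$, tangent to the identity, after which $f_0$ reads

$$\dot w_l=\mathrm iw_l\Big(\lambda_l+\sum_m\beta_{lm}|w_m|^2\Big)+O(|w|^4),\qquad\beta_{lm}\in\mathbb R .$$

The difference $f-f_0$ begins with cubic terms, which this change leaves unaltered. They are $-\delta_1u\lambda_ly_l$ in $\dot x_l$ and $-\delta_2u\lambda_lx_l$ in $\dot y_l$. Their contribution to $\dot w_l$ is

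$$-\frac{\lambda_l}8\sum_m\lambda_m(w_m^2-\bar w_m^2)\,\big[(\delta_1-\delta_2)w_l+\delta\bar w_l\big].$$

A monomial $w^\alpha\bar w^{\alpha'}$ in $\dot w_l$ is resonant if $(\alpha-\alpha')\cdot\lambda=\lambda_l$. A cubic change of coordinates removes the nonresonant cubic monomials and keeps the resonant ones (Poincaré–Dulac; Arnold, 1988, Chapter 5). The only resonant term in the last display is $-\frac\delta8\lambda_l^2w_l^2\bar w_l$. This proves (8) on the face.

Off the face, define $w$ through the conditional distributions on $I$ and $J$. This adds terms of order $|s|$. $\square$

Near $E$ the strategies outside $I,J$ have growth rates below a negative constant. By Proposition 3, for small $\gamma$ we therefore have $s\to0$ along every interior orbit of (1). In particular, eventually $|s|\le\gamma^3$. If $d=0$, the orbit converges to $E$. For $d\ge1$ introduce the rescaled amplitudes

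$$\zeta_l=w_l\sqrt{\delta/(4\gamma)} .$$

**Proposition 4** *There is $C_0$ such that, for small $\gamma$, every interior orbit of (1) and every mode $l$, one of the following holds for all large $t$:*

$$|\zeta_l|^2\le C_0\sqrt\gamma\quad(\text{the mode is dormant}),\qquad \big||\zeta_l|^2-1\big|\le C_0\sqrt\gamma\quad(\text{the mode is active}).$$

*Proof.* By Taylor's formula, one step of (1) gives

$$w'=w+\gamma\dot w+\gamma^2R(w,s,\gamma),\tag{10}$$

where $\dot w$ is given by (8), and $R$ is smooth with $R=O(|w|^2+|s|^2)$. Hence

$$|w_l'|^2-|w_l|^2=\gamma\lambda_l^2|w_l|^2\Big(\gamma-\frac\delta4|w_l|^2\Big)+O\big(\gamma|w|^5+\gamma^2|w|^3+\gamma|s|\big).\tag{11}$$

Choose $U$ in Proposition 3 so small that, after summing over $l$, the quartic terms dominate the error of order $\gamma|w|^5$. Then $S=|w|^2$ eventually satisfies

$$S'-S\le\gamma\,(C\gamma S-cS^2+C\gamma^3).$$

For a large constant $C_1$, the right side is at most $-\gamma^3$ when $S\ge C_1\gamma$, and it is $O(\gamma^3)$ otherwise. So eventually $S\le2C_1\gamma$.

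From then on, (11) shows that $r_l=|\zeta_l|^2$ is bounded and obeys

$$r_l'-r_l=\gamma^2\big[\lambda_l^2r_l(1-r_l)+O(\sqrt\gamma)\big].$$

For a large constant $C_2$, the variable $r_l$ rises by at least $\gamma^{5/2}$ per step on $[C_2\sqrt\gamma,\,1-C_2\sqrt\gamma]$. It falls by at least this amount above $1+C_2\sqrt\gamma$. All steps are $O(\gamma^2)$. So either $r_l$ stays below $C_2\sqrt\gamma$, or it eventually stays within $2C_2\sqrt\gamma$ of 1. $\square$

**Proposition 5** *For small $\gamma$, the interior initial states whose orbit has a dormant mode form a Lebesgue null set.*

*Proof.* Put $\tilde s=s/\gamma^2$. For bounded $\zeta$ and $|\tilde s|\le\gamma$, equations (8) and (10) give

$$\zeta_l'=e^{\mathrm i\gamma\lambda_l}\zeta_l\,(1+\gamma^2G_l)+O(\gamma^{5/2}),\qquad G_l=\frac{\lambda_l^2}2(1-|\zeta_l|^2)+\frac{4\mathrm i}\delta\sum_m\beta_{lm}|\zeta_m|^2.\tag{12}$$

The remainders in (8) and (10) are smooth. The error in (12) is therefore $O(\gamma^{5/2})$ together with its first derivatives in $(\zeta,\tilde s)$.

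Fix a nonempty set $D$ of modes. Let $\mathcal B$ be the region where $|\tilde s|\le\gamma$, the modes in $D$ satisfy the first inequality of Proposition 4, and the others satisfy the second. For $l\notin D$ write $\zeta_l=\rho_le^{\mathrm i\theta_l}$ and lift $\theta_l$ to $\mathbb R$. Then $\mathcal B$ becomes convex, and

$$
\begin{aligned}
\rho_l'&=\rho_l+\tfrac12\gamma^2\lambda_l^2\rho_l(1-\rho_l^2)+O(\gamma^{5/2}),\\
\theta_l'&=\theta_l+\gamma\lambda_l+\gamma^2\operatorname{Im}G_l+O(\gamma^{5/2}),
\end{aligned}
$$

again with the same bounds on the derivatives of the errors.

For two points of $\mathcal B$, let $\Delta$ denote the difference of their coordinates, and set

$$X=\sum_{l\in D}|\Delta\zeta_l|,\qquad Y=\sum_{l\notin D}\big(C_3|\Delta\rho_l|+|\Delta\theta_l|\big)+\|\Delta\tilde s\|_1 .$$

We estimate the effect of one step on each group of coordinates.

- For $l\in D$ we have $|1+\gamma^2G_l|\ge1+\gamma^2\lambda_l^2/4$ and $\zeta_l=O(\gamma^{1/4})$.
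- For $l\notin D$ the radial derivative is $1-\gamma^2\lambda_l^2+O(\gamma^{5/2})$. If the constant $C_3$ is large, this contraction outweighs the effect of the $\Delta\rho_l$ on the angles.
- Each component of $\tilde s$ is multiplied by a factor in $(0,1)$ whose derivatives are $O(\gamma^{3/2})$, and $|\tilde s|\le\gamma$.

Together these give, for some $c>0$,

$$X'\ge(1+c\gamma^2)X-C\gamma^{9/4}(X+Y),\qquad Y'\le Y+C\gamma^{9/4}(X+Y).$$

For small $\gamma$, the inequality $X>Y$ is thus preserved and makes $X$ grow geometrically. This is impossible if both orbits stay in $\mathcal B$.

Consequently, the closed set of points whose forward orbit stays in $\mathcal B$ contains at most one point for each value of $(\rho,\theta,\tilde s)$. By Fubini's theorem it is null. For small $\gamma$ the map $z\mapsto z+\gamma f(z)$ is bi-Lipschitz onto its image, so all preimages of this set are null as well. Their union over all times and all $D$ contains the initial states in question. $\square$

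### 5.3 Long run play under SPOR$_n$

Define

$$N_1=\frac{\delta}{2\gamma_1\Phi^1(v)},\qquad N_2=\frac{\delta}{2\gamma_2\Phi^2(-v)},\qquad\text{where }\ \delta=-\frac{(\Phi^1)'(v)}{\Phi^1(v)}-\frac{(\Phi^2)'(-v)}{\Phi^2(-v)}.\tag{13}$$

The preceding results combine to the following description. It applies to SPOR$_{n_1}$ against SPOR$_{n_2}$ whenever $\max(n_1,n_2)\ge2$.

**Theorem 2** *Let $A$ be generic, with $d+1$ strategies in each support of $E$. Assume (M), and let $\gamma_k=\gamma c_k$ with $c_1,c_2$ fixed. There are $\gamma_0,C>0$ such that (1) has the following properties for $0<\gamma<\gamma_0$.*

1. *Every interior orbit satisfies $\limsup_t|z^t-E|\le C\sqrt\gamma$. Strategies not used in $E$ die out.*

2. *For every interior orbit there is an integer $e\in\{0,\dots,d\}$ such that*
$$\limsup_t\Big|H(z^t)-\frac{2e\gamma}\delta\Big|\le C\gamma^{3/2}.$$

3. *For Lebesgue almost every initial state, $e=d$.*

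4. *For Lebesgue almost every initial state, every limit point of $\frac1T\sum_{t<T}(z^t-E)(z^t-E)^\top$ as $T\to\infty$ lies within $C\gamma^{3/2}$ of*
$$\begin{pmatrix}\dfrac{\operatorname{diag}\hat p-\hat p\hat p^\top}{N_1}&0\\[2mm]0&\dfrac{\operatorname{diag}\hat q-\hat q\hat q^\top}{N_2}\end{pmatrix}.\tag{14}$$

*Proof.* Let $e$ be the number of active modes. Statements 1 and 2 follow from $s\to0$, Proposition 4 and the expansion of $H$ in Lemma 2. Statement 3 is Proposition 5.

For statement 4, let $g$ be a product $\zeta_l\zeta_m$, or a product $\zeta_l\bar\zeta_m$ with $l\ne m$. By (12), eventually

$$g'-g=\mathrm i\gamma(\lambda_l\pm\lambda_m)g+O(\gamma^2),$$

and the frequency $\lambda_l\pm\lambda_m$ is nonzero by (G3). Sum over $t$. Since $g$ is bounded, all limit points of its time average are $O(\gamma)$.

If all modes are active, we also have $|\zeta_l|^2=1+O(\sqrt\gamma)$. In the linear coordinates (9), eventually $y_l+\mathrm ix_l=w_l+O(\gamma)$. So the averaged second moments of the $2d$ variables $x_l,y_l$ form $2\gamma/\delta$ times the identity matrix, up to $O(\gamma^{3/2})$.

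On the space orthogonal to $\sqrt{\hat p}$, the identity is $\mathrm{Id}-\sqrt{\hat p}\sqrt{\hat p}^{\,\top}$. Undoing (9) gives $(2\gamma a_0/\delta)(\operatorname{diag}\hat p-\hat p\hat p^\top)$, and $2\gamma a_0/\delta=1/N_1$. The second population is treated in the same way. $\square$

For integers $N_1,N_2$, the matrix (14) is the covariance of the strategy frequencies when $N_1$ and $N_2$ individuals draw independently from $\hat p$ and $\hat q$. For given rules, the game enters (13) only through $v$.

As an illustration, let $v=0$, and let both populations use SPOR$_n$ with the payoff interval $(-\omega,\omega)$ and the revision probability $\gamma$. Then (2) and (13) give

$$N_1=N_2=\frac1\gamma\cdot\frac{1-(n+1)2^{-n}}{(1-2^{-n})^2}.$$

This equals $4/(9\gamma)$ for $n=2$ and $32/(49\gamma)$ for $n=3$, and it tends to $1/\gamma$ as $n\to\infty$. In this setting, unlimited sampling lowers the leading term of the mean square deviation by a factor of only $9/4$ relative to double sampling, whatever the number of strategies.

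## 6 Games close to zero-sum games

Convergence in continuous time does not require interests to be exactly opposed.

**Proposition 6** *Let $A$ be generic and assume (M). Every bimatrix game sufficiently close to $(A,-A)$ has a Nash equilibrium that is asymptotically stable under (3) and attracts all interior orbits.*

*Proof.* By (5), the indifference equations on $I\times J$ have a solution $\tilde E$ near $E$. The other strategies remain strictly worse there, so $\tilde E$ is an equilibrium.

On the face $s=0$, the linearization at $\tilde E$ has the form $\begin{pmatrix}0&P\\Q&0\end{pmatrix}$. The eigenvalues of the real matrix $PQ$ are close to the distinct numbers $-\lambda_l^2$, and hence real and negative. So the eigenvalues of the linearization are still imaginary and have no resonance of order at most four.

Starting from the coordinates of Lemma 2, we center at $\tilde E$, diagonalize, and remove the nonresonant terms of degrees two and three. These changes are close to the identity and give

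$$\dot w_l=w_l\Big(\mathrm i\tilde\lambda_l+\sum_mc_{lm}|w_m|^2\Big)+O(|w|^4+|s|),$$

with coefficients close to those in (8). Hence $\frac d{dt}|w|^2\le-c|w|^4+C|s|$ and $\frac d{dt}|s|\le-c|s|$ on a neighborhood of $E$ that does not depend on the perturbation. For large $C'$, the function $|w|^2+C'|s|$ is a strict Lyapunov function there. By Proposition 3, every interior orbit eventually stays in this neighborhood. $\square$

## 7 Conclusion

The stabilizing effect of a second observation is not confined to the plane. In every regular zero-sum game, feedback through the average payoff removes all oscillations in continuous time. In discrete time, for generic games and small revision probabilities, the remaining oscillation is typically shared equally among the modes. The cycle found by Hofbauer and Schlag (2000) in Matching Pennies corresponds to the case of one mode.

Some limits should be noted. Regularity is a sufficient condition, and we have not classified the games in which cycles survive. The threshold $\gamma_0$ depends on the game and is not explicit. Theorem 2 describes second moments, and does not assert that long run play has a multinomial or normal distribution. Finally, adding to a player's payoff a function of the opponent's strategy changes the speeds in (1). Games that are only strategically equivalent to zero-sum games are therefore not covered in general.

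## Appendix

### A Orbits with constant payoff

We prove Proposition 1. Delete the strategies whose share is zero, which preserves (5). With $B=a_0A_0$ and $C=-b_0A_0^T$, the solution satisfies

$$\dot p_i=p_i(Bq)_i,\qquad\dot q_j=q_j(Cp)_j,\qquad\sum p_i=\sum q_j=1.\tag{15}$$

The logarithms of the shares are bounded. Hence any limit point $(\bar p,\bar q)$ of the time averages consists of probability vectors with $B\bar q=0$ and $C\bar p=0$. These facts are symmetric in the two players, and we exchange their roles when convenient.

Call two nonzero complex vectors $\xi,\eta$ a *balanced pair* if

- $\sum\xi_i=\sum\eta_j=0$,
- $B\eta$ is constant on the support of $\xi$, and
- $C\xi$ is constant on the support of $\eta$.

**There is no balanced pair.** Suppose, say, that the support of $\xi$ is at least as large as that of $\eta$. Choose a square submatrix $A'$ whose columns are the support of $\eta$ and whose rows lie in the support of $\xi$. Then $A'\eta=\kappa\mathbf 1$ for some $\kappa$, and $(\eta,-\kappa)$ is a null vector of the matrix in (5).

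Let $L$ be the derivation of $\mathbb C[p,q]$ with $Lp_i=p_i(Bq)_i$ and $Lq_j=q_j(Cp)_j$. An algebraic set is *invariant* if $L$ maps its ideal into itself. We use four standard facts.

- **(F1)** If an ideal is stable under $L$, the irreducible components of its zero set are invariant (Seidenberg, 1967).
- **(F2)** A hypersurface section of an irreducible projective variety of dimension at least two is connected (Hartshorne, 1977, Corollary III.7.9, applied to the normalization).
- **(F3)** If some linear forms have no common zero on a projective variety, its homogeneous coordinate ring is integral over the subring they generate (finiteness of projections; Shafarevich, 1994, Section I.5).
- **(F4)** The series $\sum c_e\tau^e$ with complex coefficients and well-ordered support in the lexicographically ordered group $\mathbb Q^r$ form an algebraically closed field (Mac Lane, 1939).

### A.1 Series expansions

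In this subsection $V$ is an irreducible invariant variety of dimension $r\ge1$ on which no coordinate vanishes identically. We assume one of two cases:

- $\sum p_i=\sum q_j=1$ on $V$, in which case we put $y=q-\bar q$; or
- $\sum p_i=\sum q_j=0$ on $V$, in which case we put $y=q$.

In both cases $\sum y_j=0$ and $Bq=By$.

A *$p$-expansion* is a $\mathbb C$-embedding of the function field $\mathbb C(V)$ into the field (F4) that sends some coordinates $p_{i_1},\dots,p_{i_r}$ to $\tau^{-\mathbf e_1},\dots,\tau^{-\mathbf e_r}$. Here the $\mathbf e_k$ are the unit vectors, so these coordinates form a transcendence basis. For a series or a vector of series, $\nu$ denotes the least exponent that occurs, with $\nu(0)=\infty$. Note that $\nu(p)<0$.

**Lemma 3** *If $V$ has a $p$-expansion with $\nu(q)\ge\nu(p)$, then $y=0$ on $V$.*

*Proof.* Suppose $y\neq0$. We have $\nu(y)\ge\nu(p)$. Define derivations of the series field termwise by $\partial_k\tau^e=-e_k\tau^e$. On $\mathbb C(V)$,

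$$L=\sum_k(By)_{i_k}\,\partial_k,$$

because the two sides agree on a transcendence basis. Each $\partial_k$ creates no new exponents and kills the constant term. So for nonzero $g\in\mathbb C(V)$,

$$\nu(Lg/g)\ge\nu(y),\quad\text{with strict inequality if }\nu(g)=0.\tag{16}$$

Let $\xi$ and $\eta$ be the coefficient vectors of $p$ and $y$ at the exponents $\nu(p)$ and $\nu(y)$. Both have sum zero. For $\xi$ this is because $\sum p_i$ is constant and $\nu(p)<0$.

For $i,i'$ in the support of $\xi$, apply (16) to $p_i/p_{i'}$. It gives $\nu((By)_i-(By)_{i'})>\nu(y)$. So $B\eta$ is constant on the support of $\xi$.

If $\nu(y)=\nu(p)$, then $\eta$ is also the leading coefficient vector of $q$. The same argument, applied to $q_j/q_{j'}$, shows that $C\xi$ is constant on the support of $\eta$. If $\nu(y)>\nu(p)$, apply (16) to each $q_j$. It gives $\nu((Cp)_j)>\nu(p)$, so $C\xi=0$. In both cases $\xi,\eta$ is a balanced pair, a contradiction. $\square$

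**Lemma 4** *If the projective closure of $V$ has no point at infinity with $p=0$, then $y=0$ on $V$.*

*Proof.* By (F3), each $q_j$ satisfies on $V$ an equation

$$q_j^m+g_1(p)q_j^{m-1}+\dots+g_m(p)=0,\qquad\deg g_l\le l .$$

So some of the $p_i$ form a transcendence basis, and by (F4) there is a $p$-expansion. If $\nu(q_j)<\nu(p)$, the first term of the equation would have lower order than all the others, which is impossible. Hence Lemma 3 applies. $\square$

### A.2 The cone at infinity

Let $Z$ be the common zero set of the polynomials $L^m\sum p_i$ and $L^m\sum q_j$ for $m\ge0$. These are homogeneous and generate an ideal stable under $L$. So the irreducible components of $Z$ are invariant cones.

**Lemma 5** $Z\subset\{p=0\}\cup\{q=0\}$.

*Proof.* Suppose not. Among the irreducible invariant cones in $Z$ that are not contained in this union, choose one, $V$, of least dimension. Delete the coordinates that vanish identically on $V$. Denote the remaining ones, of both players, by $z_1,z_2,\dots$, and let $\ell_m$ be the linear form $Lz_m/z_m$.

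*Case 1: $\dim V=1$.* The vector field is tangent to the line $V$, so all $\ell_m$ agree on it. A nonzero point of $V$ is then a balanced pair.

*Case 2: $\dim V=2$.* Let $\Gamma$ be the normalization of the projective curve $\mathbb PV$. Its rational functions are the homogeneous elements of degree zero in $\mathbb C(V)$. If $L$ kills all of them, the $\ell_m$ agree on $V$, and a point with nonzero coordinates is a balanced pair.

Otherwise choose such a function $g$ with $Lg\ne0$. Since $L$ raises degrees by one,

$$\vartheta_m=\frac{\ell_m}{Lg}\,dg$$

is a meromorphic differential on $\Gamma$. The chain rule gives

$$\vartheta_m-\vartheta_{m'}=d\log(z_m/z_{m'}).\tag{17}$$

We count residues, in the spirit of the index theorem of Camacho and Sad (1982).

At any point of $\Gamma$ take a local parameter $\tau$ and a holomorphic lift $z(\tau)\in V$ with $z(0)\ne0$. Then $\vartheta_m=\ell_m(z(\tau))\,\mu(\tau)\,d\tau$, with $\mu$ meromorphic and independent of $m$. We claim that $\vartheta_m$ is holomorphic at $0$ whenever $z_m(0)\ne0$.

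By symmetry assume $\xi=p(0)\ne0$, and write $q(\tau)=\eta\tau^r+O(\tau^{r+1})$ with $\eta\ne0$ and $r\geq0$. Both $\xi$ and $\eta$ have sum zero. If the claim fails, then by (17) the differential $(Bq)_i\,\mu\,d\tau$ has a pole for each $i$ in the support of $\xi$. Hence $1/\mu=O(\tau^{r+1})$.

If two coordinates have the same order at $0$, the right side of (17) is holomorphic, and so $\ell_m-\ell_{m'}=O(\tau^{r+1})$. Applied within the support of $\xi$, this shows that $B\eta$ is constant there. Applied within the support of $\eta$, it shows that $C\xi$ is constant there. This is a balanced pair, so the claim holds.

By the claim and (17), the residue of $\vartheta_1$ at each point equals the order of vanishing of $z_1(\tau)$. It is never negative, and it is positive where the curve meets the hyperplane $z_1=0$. A projective curve meets every hyperplane. This contradicts the residue theorem.

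*Case 3: $\dim V\ge3$.* By (F1), the components of $V\cap\{z_m=0\}$ are invariant cones of smaller dimension. By minimality they lie in $\{p=0\}\cup\{q=0\}$. These two subspaces are disjoint in projective space, and $\mathbb PV\cap\{\prod z_m=0\}$ is connected by (F2). So this section lies in one of them, say in $\{q=0\}$.

Any point of $\mathbb PV$ with $p=0$ would belong to the section, so there is no such point. The points at infinity of the cone $V$ are those of $\mathbb PV$. Lemma 4 now gives $q=0$ on $V$, contrary to the choice of $V$. $\square$

### A.3 Proof of Proposition 1

Let $V$ be the complex Zariski closure of the solution of (15). The solution is real analytic, so the ideal of $V$ is prime. This ideal is stable under $L$ and contains $\sum p_i-1$ and $\sum q_j-1$. Hence the points at infinity of $V$ lie in $\mathbb PZ$. Suppose the solution is not constant, so that $\dim V\ge1$.

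If $\dim V\ge2$, the points at infinity form a connected set by (F2). By Lemma 5 they all lie in $\{p=0\}$ or all lie in $\{q=0\}$, say the latter. Lemma 4 then gives $q=\bar q$ on $V$.

If $\dim V=1$, take a branch at infinity and a coordinate with a pole of maximal order on it, say $p_i$. The Puiseux expansion of the branch in powers of $\tau=1/p_i$ is a $p$-expansion with $\nu(q)\ge\nu(p)$. Lemma 3 again gives $q=\bar q$ on $V$.

In both cases $\dot p_i=p_i(B\bar q)_i=0$, so the solution is constant after all. $\square$
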